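# The least synaptic input that destabilizes a model membrane potential: an exact threshold for product-form postsynaptic potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hillenbrand's model of subthreshold dynamics, the membrane potential is a sum of postsynaptic potentials (PSPs), each scaled by the driving force at its input time. With weak synapses, the model is stable under Poisson input of any rate. The present paper determines how little input can make it unstable when the timing is unrestricted. The PSP shape $h$ is taken to be a decaying exponential times rise factors $t$ or $1-e^{-\delta t}$, with a common delay. This covers the alpha function, the difference of exponentials, cascades of two or more equal low-pass stages, and the end-to-end response of a sealed passive cable. The critical synaptic strength per unit time is $\kappa_c=1/\max_{P>0}P\sum_{k\ge1}(-1)^{k-1}h(kP)$. I show that (i) below $\kappa_c$, every stationary ergodic input with bounded reversal potentials leads to a stationary membrane potential; (ii) above $\kappa_c$, periodic volleys produce exponentially growing oscillations, even if they are purely hyperpolarizing. For the alpha function, $\kappa_c$ is expressed by the Laplace limit constant, and the threshold is also found for individual delays with a given upper bound. For PSPs with a slow second component, the formula can fail.

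## I. Introduction

A cortical neuron receives its input from thousands of cells that belong to the same network. Their spikes may arrive independently, in synchronous groups, or in rhythmic episodes. The mean input rate is much easier to estimate than this temporal structure. It is therefore useful to know which properties of the membrane potential follow from the rate alone.

Hillenbrand [1] analyzed a model in which PSPs add linearly and depend on the membrane potential through their driving force. For independent interstimulus times, he derived conditions for convergence of the first two moments. Under Poisson input, weak synapses satisfy these conditions at every rate, and instability needs single PSPs larger than their driving force. It may thus seem that the unstable regime is out of reach of weak synapses.

In this paper, I drop all assumptions on timing and ask for the least input per unit time that can destabilize the model. The question is answered exactly for a class of PSP shapes that contains the one of Ref. [1]. The class also contains filters of arbitrarily high order, delayed PSPs, and a cable response. Related extremal problems are discussed in Sec. IV.

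## II. Modeling synaptic input and responses

Inputs arrive at times $t_i$, finitely many in any bounded interval, with strengths $\gamma_i>0$ and reversal potentials $s_i$. Following Ref. [1], the potential relative to rest is

$$V(t)=\sum_i\gamma_i\,[s_i-V(t_i)]\,h(t-t_i).\tag{1}$$

Simultaneous inputs form a *volley*, whose strength is the sum of theirs. The amount of input is measured by

$$M(u,t):=\sum_{u<t_i<t}\gamma_i,\qquad \kappa:=\limsup_{t\to\infty}\frac{M(0,t)}{t}.$$

I call $\kappa$ the *load*. For equal strengths, it is $\gamma$ times the input rate.

A PSP shape has *product form* if it vanishes for $t\le d$ and

$$h(t)=A\,e^{-at}\prod_l f_l(t-d)\qquad\text{for } t>d,\tag{2}$$

where $A,a>0$, $d\ge0$, and each $f_l(t)$ is either $t$ or $1-e^{-\delta_lt}$ with $\delta_l>0$. There must be at least one factor, and only finitely many of the first kind. There may be infinitely many of the second kind, provided that $\sum_le^{-\delta_lt}<\infty$ for all $t>0$.

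The shape used in Ref. [1] is the alpha function. With its rise time $\tau$ as the unit of time, it reads

$$h_0(t)=t\,e^{1-t}\qquad (t>0).\tag{3}$$

Other examples are $t^ne^{-at}$ and $(1-e^{-\delta t})^ne^{-at}$ for integers $n\ge1$. A less obvious one is the potential at one end of a sealed passive cylinder after a charge is injected at the other end [2]. For electrotonic length $X$, with $\delta=\pi^2/X^2$ and time in units of the membrane time constant, it is proportional to

$$e^{-t}\sum_{k\in\mathbb Z}(-1)^ke^{-k^2\delta t}=e^{-t}\prod_{k\ge1}\left(1-e^{-2k\delta t}\right)\left(1-e^{-(2k-1)\delta t}\right)^2,$$

by Jacobi's triple product identity.

Every shape (2) is continuous. On $(d,\infty)$, the function $\ell:=\ln h$ is smooth and concave, and it tends to $-\infty$ at both ends. For every $a'<a$, $h$ and its derivatives are $O(e^{-a't})$ as $t\to\infty$.

## III. Analysis and results

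We first find the load at which periodic volleys become unstable. The main task is to show that no other input does better. To this end, we reduce an arbitrary input to one whose response changes sign from each volley to the next. For such an input, the strengths turn out to be convex functions of suitable variables, and convexity favors equal spacing.

### A. Response function and critical load

Let $Z(u,t)$ be the change in $V(t)$ caused by an extra PSP $h(\cdot-u)$, including its effect on all later driving forces. It vanishes for $t\le u$ and obeys

$$Z(u,t)=h(t-u)-\sum_{u<t_i<t}\gamma_i\,Z(u,t_i)\,h(t-t_i).\tag{4}$$

Iterating Eqs. (4) and (1) gives the finite sums

$$Z(u,t)=\sum_{k\ge0}(-1)^k\sum_{u<t_{i_1}<\dots<t_{i_k}<t}\gamma_{i_1}\cdots\gamma_{i_k}\,h(t_{i_1}-u)\,h(t_{i_2}-t_{i_1})\cdots h(t-t_{i_k}),\tag{5}$$

$$V(t)=\sum_i\gamma_is_i\,Z(t_i,t).\tag{6}$$

An input is called *unstable* if $\limsup_{t\to\infty}t^{-1}\ln|Z(u,t)|>0$ for some $u$. Define

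$$S(P):=\sum_{k\ge1}(-1)^{k-1}h(kP),\qquad \frac1{\kappa_c}:=\max_{P>0}\,P\,S(P).\tag{7}$$

In Secs. III B–III F, I will prove the following.

**Theorem 1.** *Let $h$ have the product form (2). The maximum in Eq. (7) is positive and is attained at some $P_*>d$.*

*(i) There are constants $b,C>0$, depending only on $h$, such that for every input and all $u<t$,*

$$|Z(u,t)|\le C\exp\left[\frac{M(u,t)-\kappa_c\,(t-u)}{b}\right].\tag{8}$$

*(ii) If the input is stationary and ergodic, with bounded $s_i$ and load $\kappa<\kappa_c$, then the potential started from rest approaches a stationary process exponentially fast, with probability one.*

*(iii) For every $\kappa>\kappa_c$, volleys of strength $\kappa P_*$ and period $P_*$ are unstable. If they share a reversal potential $s\ne0$, then $V$ grows exponentially along a subsequence and is unbounded both above and below.*

We shall use Pringsheim's theorem [3]: a power series with nonnegative coefficients and radius of convergence $0<\rho<\infty$ is singular at the point $\rho$.

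### B. Periodic input

Consider an input of period $P$ with $n$ events per period, each of strength $m$, at offsets $0\le o_1\le\dots\le o_n<P$. Introduce the matrices

$$\mathbf H_{\alpha\beta}(z)=\sum_{k\ge0}h(kP+o_\alpha-o_\beta)z^k,\qquad \mathbf Z_{\alpha\beta}(z)=\sum_{k\ge0}Z(o_\beta,kP+o_\alpha)z^k .$$

Equation (4) becomes $\mathbf Z=\mathbf H-m\mathbf H\mathbf Z$, so that $m\mathbf Z=1-(1+m\mathbf H)^{-1}$. The determinant $\Delta(z):=\det[1+m\mathbf H(z)]$ is analytic on the closed unit disk, with $\Delta(0)=1$. A zero inside the disk produces a pole of $\mathbf Z$. Hence

$$\Delta(1)<0\ \text{ or }\ \Delta(-1)<0\quad\Longrightarrow\quad\text{the input is unstable.}\tag{9}$$

For one volley per period, $\Delta=1+mH_P$ with $H_P(z):=\sum_{k\ge1}h(kP)z^k$. Since $H_P(-1)=-S(P)$, periodic volleys are unstable whenever

$$m\,S(P)>1.\tag{10}$$

Suppose that condition (10) holds and that the volleys start at time zero with reversal potential $s\neq0$. Equation (1) gives

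$$\sum_{k\ge0}V(kP)z^k=\frac{s}{1-z}\,\frac{mH_P(z)}{1+mH_P(z)} .$$

This series has radius of convergence $\rho<1$, so $|V(kP)|$ grows exponentially along a subsequence. It has no singularity on $(0,1)$, where $H_P\ge0$. If $V(kP)\le c$ for all $k$, the series with coefficients $c-V(kP)$ would contradict Pringsheim's theorem. A lower bound is excluded in the same way. This proves part (iii), once $P_*$ is known to exist.

### C. Reduction to alternating volleys

Fix an input and times $u<t$ with $Z(u,t)\ne0$, and let $\varepsilon$ be the sign of $Z(u,t)$. Consider all ways of assigning new nonnegative strengths to the inputs in $(u,t)$ such that their sum is at most $M(u,t)$ and the new response $\tilde Z$ obeys

$$\varepsilon\tilde Z(u,t)\ge|Z(u,t)|.\tag{11}$$

The original strengths qualify. Choose an assignment with the *fewest* nonzero strengths. Call these $m_1,\dots,m_N$ and relabel their times as $t_1\le\dots\le t_N$. Put $t_0=u$, $t_{N+1}=t$, and $r_j=t_{j+1}-t_j$. I claim that

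$$h(r_j)>0\quad\text{and}\quad(-1)^j\tilde Z(u,t_{j+1})>0\qquad\text{for } j=0,\dots,N.\tag{12}$$

For $N=0$ this is clear. Otherwise, write $F_j=\tilde Z(u,t_j)$ and $G_j=\tilde Z(t_j,t)$. By Eq. (5), $\tilde Z(u,t)$ is affine in each strength, and

$$\frac{\partial\tilde Z(u,t)}{\partial m_j}=-F_jG_j,\qquad\frac{\partial^2\tilde Z(u,t)}{\partial m_j\,\partial m_{j+1}}=F_j\,h(r_j)\,G_{j+1}.$$

If $\varepsilon F_jG_j\ge0$, we could delete input $j$ without decreasing $\varepsilon\tilde Z(u,t)$. By minimality, therefore, $\varepsilon F_jG_j<0$ for all $j$.

If $\varepsilon F_jh(r_j)G_{j+1}\le0$, then $\varepsilon\tilde Z(u,t)$ would be convex on the segment where $m_j+m_{j+1}$ is fixed. Its maximum would be attained at an end point, where one of the two strengths vanishes. Therefore $\varepsilon F_jh(r_j)G_{j+1}>0$ for $1\le j<N$.

Together, the two inequalities give $h(r_j)>0$ and $F_jF_{j+1}<0$ for $1\le j<N$. Moreover, $F_1=h(r_0)$ and $G_N=h(r_N)$ are nonzero, hence positive. It follows that $\varepsilon F_N<0$, so the sign also changes from $t_N$ to $t$. This proves Eq. (12). In particular, all $r_j>d$.

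### D. Synaptic strengths as convex functions

We now prescribe the response and solve for the strengths. For $0\le i\le j$, let

$$w_{ij}:=\frac{h(r_i+\dots+r_j)}{h(r_i)\cdots h(r_j)},$$

and define $\bar w_{ij}$ recursively by $\bar w_{jj}=1$ and

$$\sum_{p=i}^j(-1)^{p-i}\,w_{ip}\,\bar w_{pj}=0\qquad\text{for } i<j.\tag{13}$$

Then $\bar w_{ij}=g_{j-i}(r_i,\dots,r_j)$, with smooth functions $g_k$ on $(d,\infty)^{k+1}$ and $g_0=1$. The product form enters through the following fact, which is proved in the Appendix.

**Lemma.** *Each $g_k$ is nonnegative and nonincreasing in every argument, and $e^xg_k(r_0,\dots,r_k)$ is jointly convex in $(x,r_0,\dots,r_k)$.*

Normalize the response by

$$v_j:=\frac{(-1)^{j-1}\tilde Z(u,t_j)}{h(r_0)\cdots h(r_{j-1})}>0,\qquad j=1,\dots,N+1,$$

so that $v_1=1$. With $q_0:=1$ and $q_j:=m_jv_j$, Eq. (4) reads $v_{p+1}=\sum_{i=0}^p(-1)^{p-i}w_{ip}q_i$. By Eq. (13), its inverse is $q_j=\sum_{p=0}^j\bar w_{pj}v_{p+1}$. In terms of $x_j:=\ln(v_{j+1}/v_j)$, we obtain

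$$m_j=e^{x_j}+\sum_{k=1}^{j}g_k(r_{j-k},\dots,r_j)\exp\Big(-\sum_{i=j-k+1}^{j-1}x_i\Big),\tag{14}$$

$$\ln|\tilde Z(u,t)|=\sum_{j=1}^Nx_j+\sum_{j=0}^N\ell(r_j).\tag{15}$$

By the lemma, every term in Eq. (14) is convex in the $r$'s and $x$'s. The terms of order $k\ge1$ are nonincreasing in all these variables.

### E. The optimal period

For an infinitely long train with $r_j\equiv P>d$ and $x_j\equiv x$, Eq. (14) becomes

$$\mu(P,x):=\sum_{k\ge0}\phi_k(P,x),\qquad\phi_k(P,x):=g_k(P,\dots,P)\,e^{-(k-1)x}.$$

This function has values in $(0,\infty]$. It is convex, lower semicontinuous, and nonincreasing in $P$.

Let $K_P(z):=-H_P(-z)/z$. It is analytic for $|z|<e^{aP}$, with $K_P(0)=h(P)$. Equation (13) gives the power series identity

$$\sum_{k\ge0}g_k(P,\dots,P)\,h(P)^kz^k=\frac{h(P)}{K_P(z)} .$$

Put $\zeta=e^{-x}/h(P)$ and suppose that $\zeta<e^{aP}$. If the series converges at $\zeta$, then $K_P>0$ on $[0,\zeta]$. The converse follows from Pringsheim's theorem. Thus

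$$\mu(P,x)<\infty\iff K_P>0\text{ on }[0,\zeta],\qquad\text{and then}\quad\mu(P,x)=-\frac1{H_P(-\zeta)}.\tag{16}$$

This condition is open in $(P,x)$, and $\mu$ is smooth where it holds.

By Eq. (15), zero growth corresponds to $x=-\ell(P)$, that is, to $\zeta=1$. Define

$$\kappa_0:=\min_{P>d}\frac{\mu(P,-\ell(P))}{P}.$$

The minimum exists and is positive and finite. Indeed, the quotient is at least $1/[Ph(P)]$, which diverges at both ends of the interval. It is finite for large $P$, because $h(kP)$ then decreases strictly with $k$, which makes $K_P>0$ on $[0,1]$.

Let $P_*$ be a minimizer and $x_*=-\ell(P_*)$. By Eq. (16), $\mu$ is finite and smooth near $(P_*,x_*)$. Denote its value there by $\mu_*$ and its partial derivatives by $\mu_P$ and $b:=\partial_x\mu$. Minimality gives

$$\mu_*=\kappa_0P_*=\frac1{S(P_*)},\qquad\mu_P=\kappa_0+b\,\ell'(P_*).\tag{17}$$

We need to know that $b>0$. If $b=0$, then $\mu_P=\kappa_0>0$, contrary to monotonicity. If $b<0$, there is an $x>x_*$ with $\mu(P_*,x)<\kappa_0P_*$. Choose $P>P_*$ with $\ell(P)=-x$. Then $\mu(P,-\ell(P))\le\mu(P_*,x)<\kappa_0P$, contrary to the definition of $\kappa_0$.

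Finally, $\mu(P_*-\epsilon,x_*-\epsilon)$ is finite for some $\epsilon>0$, so $\phi_k(P_*-\epsilon,x_*)=O(e^{-\epsilon k})$. By monotonicity and convexity, this quantity bounds both $\phi_k$ and $\epsilon|\partial_P\phi_k|$ at $(P_*,x_*)$. At that point, therefore,

$$\sum_{k}k^2\left(\phi_k+|\partial_P\phi_k|\right)<\infty .\tag{18}$$

The tangent planes of the $\phi_k$ sum to a supporting plane of $\mu$. Hence their gradients sum to $(\mu_P,b)$.

### F. Stability below the critical load

Use Eq. (14) to regard

$$E:=\sum_{j=1}^N(m_j-b\,x_j)$$

as a function of free variables $r_j>d$ and $x_j\in\mathbb R$. We seek a lower bound that depends on the $r_j$ only. Raising an $x_j<\ln b$ to $\ln b$ decreases $e^{x_j}-bx_j$ and does not increase any other term. We may therefore assume that all $x_j\ge\ln b$.

Bound every term of Eq. (14) from below by its tangent plane at $r_i\equiv P_*$, $x_i\equiv x_*$, and sum over $j$. The result has the form

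$$\sum_{j=1}^Nm_j\ge N\mu_*-\sum_kk\phi_k+\sum_{i=0}^N(\mu_P+\eta_i)(r_i-P_*)+\sum_{i=1}^N(b+\eta_i')(x_i-x_*),\tag{19}$$

with the $\phi_k$ evaluated at $(P_*,x_*)$. The numbers $\eta_i$ and $\eta_i'$ account for the terms that are missing at the two ends of the train.

To estimate them, note that the term of order zero occurs for every $x_j$. The term of order $k\ge1$ occurs $\max(N-k+1,0)$ times. Each of its argument positions is thus occupied once by every variable of the appropriate type, with at most $k$ exceptions. The missing partial derivatives are all nonpositive. Consequently,

$$\eta_i,\eta_i'\ge0,\qquad\sum_i\eta_i\le\sum_kk\,|\partial_P\phi_k|,\qquad\sum_i\eta_i'\le\sum_kk^2\phi_k .$$

These sums are finite by Eq. (18). Since $r_i>0$ and $x_i\ge\ln b$, the end corrections in Eq. (19) are bounded below independently of the input. With constants $C_1,C_2$ that depend only on $h$, we get

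$$E\ge N(\mu_*-bx_*)+\mu_P\sum_{i=0}^N(r_i-P_*)-C_1\ge\sum_{i=0}^N\left[\kappa_0r_i+b\,\ell(r_i)\right]-C_2 .$$

The second step uses Eq. (17), the concavity of $\ell$, and $b>0$. For the actual values of the $x_j$, Eqs. (11) and (15) now give

$$M(u,t)\ge\sum_jm_j\ge\kappa_0(t-u)+b\ln|Z(u,t)|-C_2 .$$

This is the bound (8) with $\kappa_0$ in place of $\kappa_c$.

To identify the two constants, take any $P>0$ with $S(P)>0$ and any $m>1/S(P)$. These volleys are unstable by condition (10), so the bound just proved forces $m/P>\kappa_0$. Hence $PS(P)\le1/\kappa_0$ for all $P>0$. Equality holds at $P_*$ by Eq. (17). Thus $\kappa_0=\kappa_c$, and parts (i) and (iii) are proved.

For part (ii), extend the stationary input to the whole time axis. Let $V_\infty(t)$ be the sum (6) over all inputs before $t$. By the ergodic theorem, $M(-n,0)=\kappa n+o(n)$ almost surely. Grouping the inputs into unit intervals and using the bound (8), we see that the sum converges absolutely. The process $V_\infty$ is stationary. It differs from the potential started at time zero by the terms with $t_i<0$, so

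$$|V(t)-V_\infty(t)|\le C'\exp\left[\frac{M(0,t)-\kappa_ct}{b}\right]$$

with an almost surely finite $C'$. Since $M(0,t)/t\to\kappa<\kappa_c$, the proof of Theorem 1 is complete.

The threshold hardly changes if all inputs must have the same small strength $\gamma$. Choose an integer $n$ with $|n\gamma-\mu_*|\le\gamma$. Since $S'(P_*)=-S(P_*)/P_*<0$, there is a period $P=P_*+O(\gamma)$ with $n\gamma S(P)=1$, and every slightly shorter period is unstable. The load at period $P$ is $1/[PS(P)]=\kappa_c+O(\gamma^2)$. The infimum of the unstable input rates is therefore $(\kappa_c/\gamma)[1+O(\gamma^2)]$.

### G. The alpha function

For the shape (3), we have $S(P)=eP/[4\cosh^2(P/2)]$. The threshold is thus governed by the Laplace limit constant,

$$c_L:=\max_{\xi>0}\frac{\xi}{\cosh\xi}=0.66274\ldots,$$

which is attained where $\xi\tanh\xi=1$. Restoring the rise time $\tau$, we find

$$\kappa_c\tau=\frac1{e\,c_L^2}\approx0.8376,\qquad P_*=2\xi\tau\approx2.399\,\tau,\qquad\kappa_cP_*\approx2.010 .\tag{20}$$

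As an example, Ref. [1] shows simulations of stable dynamics for $\gamma=0.1$ and a mean interstimulus time of $0.1\tau$. Regroup the same inputs into volleys of 20, one every $2\tau$. Then $mS(P)=e/\cosh^21\approx1.14$, and the input is unstable.

The theorem also yields the largest growth exponent of $Z$ at any load. Multiplying $h$ by $e^{-\sigma t}$ with $\sigma>-a$ preserves the product form and multiplies $Z(u,t)$ by $e^{-\sigma(t-u)}$. For the shape (3), the critical load becomes $(1+\sigma)^2/(ec_L^2)$. At load $\kappa>0$, the largest exponent is therefore

$$\sigma_{\max}=\frac{c_L\sqrt{e\kappa\tau}-1}{\tau}.$$

It is attained by the critical volleys of the modified shape, whose generating function has a pole at $z=-1$.

### H. Delays

Reference [1] also lets each input have its own delay $d_i$, so that its PSP is $h_0(t-t_i-d_i)$, and treats the delays to first order. We can now treat delays of any bounded size. Write $h_D(t)=h_0(t-D)$.

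**Theorem 2.** *For alpha-function PSPs with arbitrary individual delays $0\le d_i\le D$, the response to a PSP of any delay $d_0\in[0,D]$ obeys the bound (8) with the constants of the shape $h_D$. The exact critical load is given by*

$$\frac1{\kappa_c}=\max_{P>D}\;e^{1+D}P\left[\frac{P}{4\cosh^2(P/2)}-\frac{D}{1+e^P}\right].\tag{21}$$

Equation (21) is Eq. (7) for $h_D$, and common delays $d_i\equiv D$ show that it cannot be improved. It remains to prove the bound.

The reduction of Sec. III C used only that PSPs are nonnegative and vanish up to their input time. It applies with $h(r_j)$ replaced by $h_0(r_j-d_j)$. It yields alternating signs and $t_j+d_j<t_{j+1}$ for $j=0,\dots,N$.

The reduced response consists of half-waves. Suppose that $\tilde Z(u,t')=c_jh_0(t'-z_j)$ from a time $z_j<t_j$ up to the onset $t_j+d_j$ of the next PSP. This holds for $j=1$, with $c_1=1$ and $z_1=u+d_0$. Put $\theta=t_j+d_j-z_j$ and $R=m_je^{1+d_j}(\theta-d_j)-1$. From that onset until the following one,

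$$\tilde Z(u,z_j+x)=c_j\,e^{1-x}\,[\theta-R(x-\theta)] .$$

The sign must change before $t_{j+1}$. Hence $R>0$, and there is a zero at $z_{j+1}=z_j+P<t_{j+1}$ with $P=\theta(1+1/R)$. The next half-wave has $c_{j+1}=-e^yc_j$, where $y=\ln R-P$. In terms of its duration $P$, gain $y$, and delay $d$, a half-wave thus requires the strength

$$m=\frac{(1+R)\,e^{-1-d}}{\theta-d},\qquad R=e^{P+y},\qquad\theta=pP>d,\qquad p:=\frac R{1+R}.$$

I claim that for all such triples with $0\le d\le D$,

$$m\ge\kappa_cP+b\,y .\tag{22}$$

For $d=D$, repeat the half-wave periodically. The response is multiplied by $-e^y$ in each period, so Theorem 1 gives the inequality (22).

For $d<D$, we increase $P$ at fixed $y$. Denoting derivatives with respect to $P$ by primes, we have $\theta'=p+\theta(1-p)$. As long as $\theta<1$, keep $d$ fixed. Then

$$(\ln m)'=p-\frac{\theta'}{\theta-d}<0 .$$

Once $\theta\ge1$, increase $d$ at the same rate as $P$ until $d=D$. Now $\theta'\ge1$, so $\theta-d$ does not decrease and $(\ln m)'\le p-1<0$. We arrive at a half-wave with delay $D$, the same gain, a longer duration, and a smaller strength. The inequality (22) for this half-wave implies it for the original one.

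After the last zero, $|\tilde Z(u,t)|=\exp(\sum_jy_j)\,h_D(t-z_{N+1}+D)$. Apply the inequality (22) to each half-wave, and the bound (8) without inputs to the last factor. This gives

$$|\tilde Z(u,t)|\le C\exp\left[\frac{M(u,t)-\kappa_c(t-z_1+D)}{b}\right].$$

Since $z_1-D\le u$, Theorem 2 follows. Convergence to a stationary potential below this load follows as in Sec. III F.

### I. Slow PSP components

Some restriction on the PSP shape is necessary. Consider $h(t)=h_0(t)+\epsilon h_0(\epsilon t)$, the sum of a fast and a slow component of equal area. Here $PS(P)\le2ec_L^2$ for all $P$, so Eq. (7) would predict a threshold of at least $1/(2ec_L^2)$.

Apply volleys of strength $m=2\epsilon^{-1/2}$ at the times $k/\epsilon$ and $k/\epsilon+1$. In the notation of Sec. III B, the diagonal entries of $\mathbf H(1)$ are $O(\epsilon)$. For small $\epsilon$, the off-diagonal entries are at least $h_0(1)=1$ and $\epsilon h_0(1-\epsilon)\ge\epsilon/2$. Hence

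$$\Delta(1)\le[1+O(\epsilon^{1/2})]^2-2<0 .$$

By criterion (9), these doublets are unstable, although their load $4\epsilon^{1/2}$ is arbitrarily small.

## IV. Summary and discussion

For PSPs of product form, I have determined the load up to which the dynamics (1) is stable regardless of input timing. Bursts, nested rhythms, and long-range correlations cannot produce instability at a lower load than a periodic train of equal volleys. Below that load, the neuron forgets its past exponentially fast under every stationary ergodic input with bounded reversal potentials.

These results concern individual trajectories. They do not assert that moments converge, which was the criterion in Ref. [1]. Nor have I shown that periodic volleys are the only optimal input. Whether Eq. (7) holds for cascades with three or more arbitrary time constants remains open.

### A. Extremal problems in feedback systems

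For the undelayed alpha function, $\psi(t)=e^tZ(u,t)$ solves $\psi''+e\sum_i\gamma_i\delta(t-t_i)\psi=0$ for $t>u$. This is the equation of a string with point masses. Lyapunov's inequality bounds the mass between two zeros from below, and Krein showed that equally spaced beads minimize the eigenvalues of a string of given mass [4]. Equation (20) can also be reached by this classical method of working from zero to zero, which I have adapted in Sec. III H. For the opposite sign of the feedback, Aldana, Caillau, and Freitas maximized the second-order response on a finite interval under an integral constraint [5]. Their optimum is a pulse of finite width.

For higher-order shapes, a zero of the response no longer determines the state up to scale, and all half-waves interact. The search for a most destabilizing gain is familiar from the theory of absolute stability [6]. There the gain is bounded pointwise, and the explicit solutions reviewed in Ref. [6] concern systems of low order. For first-order delay equations, there are sharp criteria that bound the integral of the gain over every delay interval [7], as well as explicit exponential estimates [8]. Theorem 1 constrains only the long-time mean of the gain, and it is exact at arbitrarily high order, with delay, and for the cable. I am not aware of an earlier threshold of this kind.

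Three tools are borrowed. The merging step of Sec. III C is the convexity argument of pipage rounding [9]. The inversion in the Appendix is due to Fröberg and to Carlitz, Scoville, and Vaughan [10]. Obtaining convexity from sums and products of log-convex functions follows Kingman [11].

### B. Synchronous input in neural systems

Under Poisson input, the oscillation period found in Ref. [1] depends on the input rate and synaptic strength. The period of the critical volleys is set by the PSP shape alone. The critical response alternates from volley to volley, so for the alpha function its period is $2P_*\approx4.8\tau$. With $\tau=5$ ms, this corresponds to about 42 Hz. Perfect synchrony is not required. Since $\Delta(-1)$ is continuous in the offsets, an unstable volley train obeying condition (10) stays unstable when its inputs are spread over a sufficiently short window.

Reference [1] also found that adding hyperpolarizing to depolarizing input can induce firing. Part (iii) of Theorem 1 shows that, in this model, hyperpolarizing volleys alone reach every firing threshold once their load exceeds $\kappa_c$. The effect relies on the driving force being fixed at the input time. A passive membrane whose conductances act on the instantaneous potential stays within the range spanned by its resting and reversal potentials. The critical load is therefore also a limit of the approximation (1): above it, stability of the model cannot be taken for granted without information on input correlations.

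## Appendix

To prove the lemma, we express $w_{ij}$ and $\bar w_{ij}$ as sums over words. First let the shape (2) have a single factor $f$, and let $A=1$. The factor $e^{-at}$ cancels in $w_{ij}$. With $\delta=0$ in the case $f(t)=t$, both kinds of factor obey

$$f(x+y)=f(x)+e^{-\delta x}f(y).$$

Put $\rho_p=r_p-d$. Applying this rule to $r_i+\dots+r_j-d=\rho_i+d+\rho_{i+1}+\dots+d+\rho_j$ gives

$$f(r_i+\dots+r_j-d)=\sum_{p=i}^je^{-\delta(r_i+\dots+r_{p-1})}f(\rho_p)+\sum_{p=i+1}^je^{-\delta(r_i+\dots+r_{p-1}-d)}f(d).\tag{A1}$$

At each site $p=i+1,\dots,j$, introduce three letters with weights

$$\mathsf L_p=\frac{e^{-\delta r_{p-1}}}{f(\rho_{p-1})},\qquad\mathsf B_p=\frac{e^{-\delta\rho_{p-1}}f(d)}{f(\rho_{p-1})f(\rho_p)},\qquad\mathsf R_p=\frac1{f(\rho_p)} .$$

Dividing Eq. (A1) by $f(\rho_i)\cdots f(\rho_j)$, we obtain

$$w_{ij}=\sum_{p=i}^j\mathsf L_{i+1}\cdots\mathsf L_p\,\mathsf R_{p+1}\cdots\mathsf R_j+\sum_{p=i+1}^j\mathsf L_{i+1}\cdots\mathsf L_{p-1}\,\mathsf B_p\,\mathsf R_{p+1}\cdots\mathsf R_j .$$

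Call the adjacent pairs $\mathsf{LL},\mathsf{LB},\mathsf{LR},\mathsf{BR},\mathsf{RR}$ *allowed* and all others *forbidden*. Then $w_{ij}$ is the total weight of the words on the sites $i+1,\dots,j$ whose adjacent pairs are all allowed.

For $n$ factors and general $A$, take $n$-tuples of letters as the new letters. The weight of a tuple is $A^{-1}$ times the product of the weights of its components. A pair is allowed if it is allowed in every component. The same description of $w_{ij}$ then holds.

I claim that $\bar w_{ij}$ is the total weight of the words whose adjacent pairs are all *forbidden*. It suffices to check Eq. (13) for this candidate. A nonempty word contributes to the term $p$ if all its pairs up to site $p$ are allowed and all its pairs from site $p+1$ on are forbidden. This requires its pairs to consist of $c\ge0$ allowed ones followed only by forbidden ones. Such a word contributes exactly for $p=i+c$ and $p=i+c+1$, with opposite signs. The sum therefore vanishes, as required.

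Each $f$ is positive, increasing, and concave on $(0,\infty)$. Hence every letter weight is either identically zero or the exponential of a convex function that is nonincreasing in all $r$'s. The same holds for the weight of every word. Multiplying by $e^x$ and summing over words proves the lemma for finitely many factors.

For an infinite product, the truncated shapes converge pointwise to $h$. Each $g_k$ is a fixed polynomial in the $w_{ij}$ and so converges as well. Nonnegativity, monotonicity, and convexity are preserved in the limit.
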